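# Facets of the Hop Constrained Chain Polytope and Its Dominant beyond Coefficients 0 and ±1

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs in a complete digraph with loops and $n$ internal nodes, and the dominant of this polytope. Inequalities for the polytope are written with right hand side zero and with zero coefficients on the arcs entering $t$. Grötschel and Stephan classified the facets with coefficients $0$ and $\pm1$. We treat larger coefficients, for the dominant if $k\ge4$ and for the polytope if $k\ge5$. Put $d=k-1$ in the first case and $d=k-2$ in the second.

We classify all nontrivial facets with integer coefficients of absolute value at most $2$. For fixed $k$ and $r$, we give an explicit class that contains all but an exponentially small fraction of the nontrivial facets whose largest coefficient, in coprime integer form, is $r$. For fixed $k$, the number of facets is $n^{(d+o(1))n}$ and the largest coefficient needed is $2^{\Theta(n)}$. Finally, the cone over any rational polytope occurs, for suitable $n$, as the normal cone of a face.

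## 1 Introduction

Let $D_n=(V_n,A_n)$ be the digraph with nodes $s,t,1,\dots,n$ and arcs $(s,i)$, $(i,t)$, $(i,j)$ for $1\le i,j\le n$, loops included. A *chain* is a sequence of at most $k$ consecutive arcs leading from $s$ to $t$, where $k\ge3$. Arcs may repeat, and the incidence vector counts them with multiplicity. The convex hull $\mathcal C$ of these vectors is the *hop constrained chain polytope*. Its dominant $\operatorname{dmt}(\mathcal C)=\mathcal C+\mathbb R_+^{A_n}$ is also the dominant of the hop constrained path polytope. We treat both polyhedra together and write

$$(Q,d)=(\operatorname{dmt}(\mathcal C),\,k-1)\qquad\text{or}\qquad(Q,d)=(\mathcal C,\,k-2).$$

For $\mathcal C$, call an inequality $\tau^Tx\ge\tau_0$, or an equation, *normal* if $\tau_0=0$ and $\tau_{it}=0$ for all $i$. This form can always be reached by adding multiples of the flow conservation equations and of $x(\delta^{\rm out}(s))=1$. For the dominant, all inequalities and equations count as normal. The only normal equation that holds on $Q$ is $0=0$; for $\mathcal C$, use the chains $(s,i,t)$ and $(s,i,j,t)$. So each facet has a unique normal inequality with coprime integer coefficients. The largest absolute value of a coefficient is the *height* of the facet. A facet is *nontrivial* if no constraint $x_a\ge0$ defines it.

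Coullard, Gamble, and Liu [2] used projection to describe the corresponding polyhedra for exactly $k$ arcs. Jump inequalities, and complete descriptions for very small $k$, go back to Dahl [3], Dahl and Gouveia [5], and Dahl, Foldnes, and Gouveia [4]. Riedl [12] studied liftings of jump inequalities for the path polytope. The results closest to ours are the following two.

**Fact 1** (Grötschel and Stephan [8]). *The nontrivial facets of $\operatorname{dmt}(\mathcal C)$ of height $1$ are given by cut and $1$-jump inequalities. For $k\ge4$, those of $\mathcal C$ form two explicit families indexed by ordered partitions of the nodes.*

**Fact 2** ([8]). *Shifting inequalities, which include the $r$-jump inequalities, define facets of $\operatorname{dmt}(\mathcal C)$ and can be strengthened to facets of $\mathcal C$.*

We prove four results, all under the assumption $d\ge3$.

(i) We classify the nontrivial facets of $Q$ of height at most $2$, for every $n$ and $k$ (Theorem 3.4). They correspond bijectively to arrays that satisfy a local condition and a parity condition on the cycles of a graph with at most $2n$ vertices.

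(ii) For every $r$, we introduce *framed inequalities*, which define facets of height $r$. For fixed $k$ and $r$, there are $(1-o(1))\binom{r+d}{d}^n$ nontrivial facets of height $r$, and all but an exponentially small fraction of them are framed (Theorem 3.1).

(iii) For fixed $k$, the polyhedron $Q$ has $n^{(d+o(1))n}$ facets, and their largest height is $2^{\Theta(n)}$ (Theorem 3.2).

(iv) For fixed $k$, every rational polytope is a cross-section of the normal cone of a face of $Q$, with $n$ polynomial in the size of its description by inequalities (Theorem 3.3).

Thus Fact 1 extends exactly to height $2$ and asymptotically to every height. By comparison with (iii), the classes in Facts 1 and 2 have at most $n^{(1+o(1))n}$ members and height $O(n)$. The bound $d\ge3$ cannot be lowered in (ii) and (iii); see Section 4.

From [8] we take the dynamic programming formulation, which follows Martin, Rardin, and Campbell [11], the encoding of inequalities by potentials, and the use of Moore–Bellman–Ford labels. We prove the facet property by solving a sparse system of equations on the potential. Result (iv) is in the spirit of the universality theorems in [1, 6]. Its proof uses the reduction of linear systems to three-term equations, as in Itai [10], and a Sidon sequence in the manner of [7]. The parity condition in (i) is Harary's notion of balance [9].

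Section 2 develops the facet criterion. Section 3 contains the four results, and Section 4 discusses their limits.

## 2 Potentials and preliminary results

### 2.1 The dynamic programming digraph

Put $m=k-1$. The *states* are $[s,0]$, $[t,k]$, and the internal states $[i,\ell]$ with $1\le i\le n$ and $1\le\ell\le m$. The second entry is the *layer*. There are three kinds of *moves*:

- the copies $[s,0]\to[i,1]$ of $(s,i)$ and $[i,m]\to[t,k]$ of $(i,t)$;
- the copies $[i,h]\to[j,h+1]$ of $(i,j)$, for $1\le h<m$;
- the *waiting moves* $[i,h]\to[i,h+1]$, for $1\le h<m$.

A *route* is a path of moves from $[s,0]$ to $[t,k]$. Omitting the waiting moves turns a route into a chain, and every chain arises in this way. A vector $\tau\in\mathbb R^{A_n}$ gives a copy $e$ of $a$ the length $\tau_e=\tau_a$. Waiting moves have length $0$.

For a function $\pi$ on the states, $\pi_s$ and $\pi_t$ are its terminal values and $(\pi_{i1},\dots,\pi_{im})$ is its *row* $i$. A *potential* is a nonzero function with $\pi_s=0$ and nonincreasing rows such that

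$$0\le\pi\le\pi_t\quad\text{(dominant)},\qquad\pi_{im}=\pi_t=0\ \text{ for all }i\quad\text{(polytope)}.$$

Let $H=\{1,\dots,m-1\}$ for the polytope and $H=\{1,\dots,m-1,\infty\}$ for the dominant. Every function on the states is given the value $0$ in layer $\infty=\infty+1$. Define

$$g_{ij}(h)=\pi_{j,h+1}-\pi_{ih},\qquad\sigma_{ij}=\max_{h\in H}g_{ij}(h),\qquad\sigma_{si}=\pi_{i1},\qquad\sigma_{it}=\pi_t-\pi_{im}.$$

Every move $e=(u,v)$ satisfies $\sigma_e\ge\pi_v-\pi_u$, and $\sigma\ge0$ for the dominant. Hence $\sigma^Tx\ge\pi_t$ is a normal valid inequality for $Q$. Its face is denoted by $F(\pi)$.

A move is *tight* if $\sigma_e=\pi_v-\pi_u$, and a path is tight if all its moves are. A chain lies in $F(\pi)$ exactly when its routes are tight. A state is *active* if it lies on a tight route. We call $\pi$ *clean* if every tight move lies on a tight route. In that case all states in layers $1$ and $m$ are active.

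### 2.2 Preliminary results

Let the normal inequality $\tau^Tx\ge\tau_0$ define a nontrivial facet. For the polytope, call every arc *essential*; for the dominant, call $a$ essential if $\tau_a>0$. Using $\tau$-distances, put, for a state $u$ in layer $\ell$,

$$\pi^+_u=\operatorname{dist}([s,0],u),\qquad\pi^-_u=\tau_0-\operatorname{dist}(u,[t,k]),\qquad\pi^0_u=\Big(1-\frac\ell k\Big)\pi_u^++\frac\ell k\,\pi_u^-.$$

**Lemma 2.1.**

(a) *The functions $\pi^+,\pi^-,\pi^0$ are potentials with $\sigma=\tau$ and $\pi_t=\tau_0$. Their tight routes are the shortest routes, and each essential arc has a copy on one of these.*

(b) *We have $\pi^-\le\pi^+$, with equality exactly at the active states, and $\pi^0$ is clean.*

(c) *For the dominant, either $\tau_{si}=0$ for some $i$, or the inequality is a multiple of $x(\delta^{\rm out}(s))\ge1$. For both polyhedra, $\max_a|\tau_a|=\max_u\pi_u^+$.*

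*Proof.* (a) Shortest routes have length $\tau_0$. If an essential arc $a$ had no copy on one, the facet would lie in $\{x_a=0\}$ and be trivial. For the dominant it follows that $0\le\tau_a\le\tau_0$ for all $a$.

For a move $e=(u,v)$ and $*\in\{+,-,0\}$, let $c^*_e=\tau_e+\pi^*_u-\pi^*_v$. Clearly $c^\pm\ge0$ and $\pi^-\le\pi^+$. If $u$ is in layer $\ell$, then

$$c^0_e=\Big(1-\frac\ell k\Big)c_e^++\frac\ell k\,c_e^-+\frac{\pi_v^+-\pi_v^-}{k}\ge0.\tag{1}$$

Let $\pi$ be any of the three functions. Since $\pi_s=0$ and $\pi_t=\tau_0$, its slacks $c_e$ vanish on shortest routes. The waiting moves show that its rows are nonincreasing. For the dominant, $\pi_{i1}\le\tau_{si}\le\tau_0$ and $\pi_{im}\ge\tau_0-\tau_{it}\ge0$. For the polytope, $\pi_{im}=0$ because $(i,t)$ is essential. Finally, $\sigma\le\tau$, with equality on essential arcs. On the other arcs, $0\le\sigma_a\le\tau_a=0$.

(b) The equality $\pi^-_u=\pi^+_u$ says that $u$ is on a shortest route. If $c_e^0=0$, then (1) shows that $c_e^+=0$ and that $v$ is active. So $e$ is on a shortest route.

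(c) For the dominant, suppose $\varepsilon=\min_i\tau_{si}>0$. Subtracting $\varepsilon$ times $x(\delta^{\rm out}(s))\ge1$ leaves a valid inequality, so this cut inequality defines the facet. If instead $\tau_{si}=0$, then $\tau_{it}\ge\tau_0$. In both cases some coefficient equals $\tau_0=\max\pi^+$. For the polytope, $\max\pi^+=\max_i\tau_{si}$. The bound $|\sigma_a|\le\max\pi^+$ is clear. $\square$

Let $\pi$ be clean. A *companion* of $\pi$ is a real function $\rho$ on the active states, with $\rho_s=0$, that satisfies the following equations.

- **(C1)** $\rho_{ih}=\rho_{i,h+1}$ whenever $\pi_{ih}=\pi_{i,h+1}$.
- **(C2)** For all $i,j$, the number $\rho_{j,h+1}-\rho_{ih}$ is the same for all maximizers $h\in H$ of $g_{ij}$.
- **(C3)** For the dominant, $\rho_{i1}=0$ if $\pi_{i1}=0$, and $\rho_{im}=\rho_t$ if $\pi_{im}=\pi_t$. For the polytope, $\rho_{im}=\rho_t=0$.

By cleanness, only active states occur in these equations. The restriction of $\pi$ to the active states is a companion.

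**Proposition 2.1.** *Let $\pi$ be clean. Its companions $\rho$ correspond linearly and bijectively to the normal equations $\tau^Tx=\tau_0$ that hold on $F(\pi)$. Here $\tau_0=\rho_t$, $\tau_{si}=\rho_{i1}$, $\tau_{it}=\rho_t-\rho_{im}$, and $\tau_{ij}$ is the common value in* (C2).

*Consequently, the codimension of $F(\pi)$ in $Q$ is the dimension of the space of companions. If it is $1$, then $F(\pi)$ is a nontrivial facet.*

*Proof.* The face $F(\pi)$ is the convex hull of the chains in it plus, for the dominant, the cone of the unit vectors with $\sigma_a=0$. So an equation holds on it if and only if all tight routes have $\tau$-length $\tau_0$ and, for the dominant, $\sigma_a=0$ implies $\tau_a=0$.

The equation built from a companion has these properties, since $\tau_e=\rho_v-\rho_u$ on every tight move. Conversely, take a normal equation with these properties. Two tight paths from $[s,0]$ to an active state $u$ can be completed by the same tight path. Hence they have the same $\tau$-length, which we call $\rho_u$. Again $\tau_e=\rho_v-\rho_u$ on every tight move, and this gives (C1)–(C3). The two constructions are mutually inverse.

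The normal equations form a complement of the equations of $Q$, which gives the codimension. A facet $F(\pi)$ of the dominant is nontrivial because $\pi_t>0$. For the polytope, every arc has a tight copy, and so is used by a chain in $F(\pi)$. $\square$

By Lemma 2.1, every nontrivial facet is obtained from this criterion.

## 3 Main results

Throughout this section, $d\ge3$.

### 3.1 Framed inequalities

In a row, $v^p$ stands for $p$ entries equal to $v$, and rows are filled up with zeros to length $m$. For $0\le v\le u\le r$ and $1\le\ell\le d-1$, let

$$J=(r^d),\qquad L_\ell(v)=(r^{\ell-1},v^{d-\ell}),\qquad N(u,v)=(u,u,v),\qquad E(v)=(v).$$

Let $W$ be a finite set of reals with minimum $0$ and maximum $r>0$. A potential with largest value $r$ is *$W$-based* if its entries in layers $2,\dots,m$ lie in $W$, and $J$, $L_\ell(v)$, $N(r,v)$ occur as rows for all $\ell$ and all $v\in W$.

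**Lemma 3.1.** *A $W$-based potential $\pi$ is clean, and all its states are active. For each companion $\rho$ there is $\gamma:W\to\mathbb R$ with $\gamma(0)=0$ and the following properties.*

(a) *$\rho_{i\ell}=\gamma(\pi_{i\ell})$ for $2\le\ell\le m$, and $\rho_t=\gamma(\pi_t)$.*

(b) *If $N(u,v)$ is a row, $\pi_{i1}-\pi_{i2}=u-v$, and $\pi_{i2}\le v$, then $\rho_{i1}=\gamma(\pi_{i2})+\gamma(u)-\gamma(v)$.*

*Proof.* For $0\le p\le d$, the row $(r^p)$ is one of $L_{p+1}(0)$, $L_1(r)$, $J$. Let $z_p$ be a node with this row. Since rows are nonincreasing, the following moves are tight for every $i$:

- $[z_{\ell-2},\ell-1]\to[i,\ell]$, for $2\le\ell\le m$;
- $[i,\ell]\to[z_{\ell+1},\ell+1]$, for $1\le\ell<d$;
- $[i,d]\to[z_0,m]$, for the polytope.

So every internal state is entered and left by tight moves. This proves the first claim.

Fix a node for each row $L_\ell(v)$, and let $\gamma(v)$ be the value of $\rho$ in layer $1$ at the node of $L_1(v)$. Then $\gamma(0)=0$ by (C1) and (C3).

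Let $\pi_{i\ell}=v$ with $2\le\ell\le d$, and let $z$ be the node of $L_{\ell-1}(v)$. Then $g_{zi}\le0$. Equality holds at $\ell-1$, and also at $\infty$ for the dominant and at $d$ for the polytope. In the latter case, $\rho_{zd}=\rho_{im}=0$. Thus (C2) gives $\rho_{i\ell}=\rho_{z,\ell-1}$. Since $\pi_{z,\ell-1}=v$, induction on $\ell$ yields $\rho_{i\ell}=\gamma(v)$. The rest of (a) follows from (C3), applied to the row $J$ for the dominant.

For (b), let $j$ have the row $N(u,v)$. Then $g_{ij}(1)=g_{ij}(2)\ge0$, and all other values of $g_{ij}$ are at most $0$. Apply (C2). $\square$

Let $r$ be a positive integer. An integer potential is *$r$-framed* if it is $\{0,\dots,r\}$-based and also has the rows $E(1)$ and $N(v,v-1)$ for $1\le v\le r$. Its inequality is called a *framed inequality*. At most $f=(d+1)(r+1)$ rows are prescribed. Each remaining node may have any of the $R=\binom{r+d}{d}$ possible rows with entries in $\{0,\dots,r\}$. For the dominant and $r=1$, we recover the $1$-jump inequalities.

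**Theorem 3.1.** *Let $d\ge3$. Distinct $r$-framed potentials define distinct nontrivial facets of $Q$ of height $r$. There are at most $R^n$ nontrivial facets of height $r$, and at least*

$$\big(1-f(1-1/R)^n\big)R^n$$

*of them are given by framed inequalities.*

*Proof.* Let $\rho$ be a companion of an $r$-framed potential $\pi$. Apply Lemma 3.1(b) to $E(1)$ and $N(v,v-1)$. It shows that $\gamma(v)-\gamma(v-1)$ does not depend on $v$, so $\gamma(v)=\lambda v$ for some $\lambda$. For any node $i$, the same statement with $u=r$ and $v=r-\pi_{i1}+\pi_{i2}$ gives $\rho_{i1}=\lambda\pi_{i1}$. Hence $\rho=\lambda\pi$, and $F(\pi)$ is a nontrivial facet.

The integer vector $\sigma$ has the coefficients $1$ and $r$, so the height is $r$. All states are active, so $\pi=\pi^+$ is determined by the facet.

By Lemma 2.1, every nontrivial facet of height $r$ comes from an integer potential with largest value $r$. There are at most $R^n$ of these. Among all $R^n$ assignments of rows to the nodes, at most $f(R-1)^n$ miss a prescribed row. $\square$

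**Theorem 3.2.** *Fix $k$ with $d\ge3$. There is $c>0$ such that, for all large $n$, the number $\Phi$ of nontrivial facets of $Q$ and their largest height $\Delta$ satisfy*

$$\Big(\frac{cn}{\ln n}\Big)^{dn}\le\Phi\le(15kn)^{dn},\qquad2^{\,n/(d+3)-3}\le\Delta\le6^{\,dn/2}.$$

*Proof.* For the lower bound on $\Phi$, take $r=\lfloor n/\ln n\rfloor$ and put the prescribed rows on $f$ fixed nodes. Theorem 3.1 gives $\Phi\ge R^{n-f}\ge(r/d)^{d(n-f)}$. Since $(r/d)^{df}=2^{O(n)}$, the bound follows.

For the lower bound on $\Delta$, let $q=\lfloor n/(d+3)\rfloor-2$, $r=2^q$, and $W=\{0,1,2,4,\dots,r\}$. Take the rows required of a $W$-based potential, together with $N(2v,v)$, $N(v,0)$, $E(v)$ for $v=1,2,4,\dots,r/2$. These are at most $(d+3)(q+2)\le n$ rows. Give the other nodes the zero row.

Lemma 3.1(b), applied twice to $E(v)$, gives $\gamma(2v)-\gamma(v)=\gamma(v)$. Thus $\gamma(v)=\lambda v$ on $W$. Each row begins with two equal entries, begins with $r$, or is some $E(v)$. So (C1) and Lemma 3.1(b) give $\rho=\lambda\pi$ in layer $1$ as well. We obtain a facet with coefficients $1$ and $2^q$.

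For the upper bounds, consider the potential $\pi^0$ of a nontrivial facet. Omit $\rho_s$ and, for the polytope, the values fixed by (C3). Then (C1)–(C3) is a system in at most $dn+1$ unknowns with a one-dimensional solution space. Its coefficient vectors are integral and have Euclidean norm at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, it has a nonzero integer solution with entries of absolute value at most $6^{dn/2}$. This solution is a multiple of $\pi^0$, so we may take it nonnegative. The corresponding equation has integer coefficients obeying the same bound. Hence $\Delta\le6^{dn/2}$.

By Lemma 2.1(a), the maxima defining $\sigma$ are unchanged if only active states (and layer $\infty$) are used. So the facet is determined by the set of active states and by at most $dn$ equations. These come from a list of at most $k^2n^2$ possible equations. Since $k\le5d/3$,

$$\Phi\le2^{kn}\,(\mathrm e\,k^2n/d)^{dn}\le(15kn)^{dn}.\qquad\square$$

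### 3.2 Universality

For a nonempty face $F$ of $Q$, let $K(F)$ be the cone of normal valid inequalities that hold with equality on $F$. Its extreme rays correspond to the facets containing $F$.

**Theorem 3.3.** *Fix $k$ with $d\ge3$. Let $P=\{y\ge0:By=b\}$ be nonempty and bounded, with rational data. For some $n$ polynomial in the encoding length of $(B,b)$, the polyhedron $Q$ has a nonempty face $F$ such that $K(F)$ is linearly isomorphic to*

$$\{(\lambda y,\lambda):y\in P,\ \lambda\ge0\}.$$

*In particular, the facets containing $F$ correspond bijectively to the vertices of $P$.*

*Proof.* We first replace $P$ by an affinely isomorphic polytope of polynomial size,

$$P'=\{y\in\mathbb R_+^\nu:\ y_\nu=1,\ \ y_a+y_b=y_c\text{ for }(a,b,c)\in\mathcal T\}\subseteq[0,1]^\nu,$$

where $b\ne c$ in every triple. Introduce a variable $u$ for the constant $1$. Write each equation as an equality of two nonempty sums with positive integer coefficients, adding $u$ to both sides if necessary. Compute both sides by doubling and adding, with a new variable for each intermediate result. Equate the two results by $y_a+y_a=y_c=y_b+y_b$, with $y_c$ new. For $u=1$, all variables are bounded by $2^L$, where $L\ge1$ is polynomial. Now replace $u=1$ by $L$ doublings of $u$ with result $y_\nu=1$. This gives $P'$.

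*The potentials.* Put $s_a=a+2\nu a^2$. For $b<c$, the difference $s_c-s_b$ determines $c-b$ by reduction modulo $2\nu$, and then determines $c+b$. So these differences are distinct. Let

$$M=2s_\nu+2,\qquad r=4M,\qquad o_a=M+2s_a,\qquad w_a=o_a+y_a.$$

For a triple $(a,b,c)$, put $q=o_a+o_b-o_c\in\{0,\dots,r\}$. On $P'$ we have $w_c-w_b=w_a-q$, and this function has constant sign. Write $N\{u,v\}$ for $N(\max\{u,v\},\min\{u,v\})$. For $y\in P'$, let $\pi(y)$ be the potential with largest value $r$ and the following rows:

- the rows prescribed for an $r$-framed potential;
- $L_\ell(w_a)$ and $N(r,w_a)$, for all $\ell$ and $a$;
- $N\{w_b,w_c\}$, $N\{w_a,q\}$, and $E(|w_c-w_b|)$, for every triple.

The number of rows is polynomial. The potential is $W$-based for $W=\{0,\dots,r\}\cup\{w_1,\dots,w_\nu\}$.

*The coefficients are affine in $y$.* Call $\pi_{ih}-\pi_{ih'}$ with $h<h'\le\infty$ a *gap*. As a function on $P'$, a gap is an integer constant or one of $|w_c-w_b|$, $w_a$, $r-w_a$. Each of the latter has the form $p\pm y_a$ with $p$ even. For the three types, $p$ lies in $(0,M)$, $(M,2M)$, and $(2M,3M)$, respectively, and $p$ determines the function.

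Since $0\le y\le1$, any two gaps are therefore weakly ordered in the same way on all of $P'$. Now $g_{ij}(h)-g_{ij}(h')$ is a difference of two gaps. Hence each $g_{ij}$ has a maximizer common to all $y$, and the coefficient vector $\sigma(y)$ is affine in $y$.

Choose $y^\circ$ in the relative interior of $P'$, and let $F=F(\pi(y^\circ))$. For $x\in F$, the affine function $\sigma(y)^Tx-\pi_t$ is nonnegative on $P'$ and vanishes at $y^\circ$. So it vanishes on $P'$. Thus $(\lambda y,\lambda)\mapsto\lambda(\sigma(y),\pi_t)$ maps the cone over $P'$ linearly into $K(F)$. The map is injective, since $r$ and the $w_a$ are coefficients of $\sigma(y)$.

*Surjectivity.* Let $(\tau,\tau_0)\in K(F)$. Take the corresponding companion $\rho$ of $\pi(y^\circ)$ and its function $\gamma$. As in Theorem 3.1, $\gamma(v)=\lambda v$ for integers $v$. Put

$$\eta_a=\gamma(o_a+y_a^\circ)-\lambda o_a.$$

Then $\eta_\nu=\lambda$. Lemma 3.1(b), applied to the three rows of a triple, gives $\eta_a+\eta_b=\eta_c$.

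Let $i$ and $j$ have the rows $L_1(w_a)$ and $L_1(o_a)$. Then $g_{ij}\le0$, with equality at $\infty$ for the dominant and at $d$ for the polytope. Evaluating $\rho$ there gives $\tau_{ij}=0$. The route that passes through $[i,1]$ and $[j,2]$ and then follows a tight path has $\tau$-length

$$\rho_{i1}+\tau_0-\rho_{j2}=\tau_0+\eta_a.$$

Validity gives $\eta_a\ge0$. Since $P'$ is bounded, $\eta=\lambda y$ for some $y\in P'$, where $\lambda\ge0$.

By Lemma 3.1(a), $\rho=\lambda\pi(y)$ outside layer $1$. Each row begins with two equal entries, begins with $r$, or is one of the rows $E(\cdot)$. So (C1) and Lemma 3.1(b) give the same equality in layer $1$. Evaluating at the common maximizers yields $(\tau,\tau_0)=\lambda(\sigma(y),\pi_t)$. $\square$

### 3.3 Characterization of the facets of height at most two

A potential is *admissible* if it has the following two properties.

- **(A1)** Its largest value is $2$. All its rows are integral, except that for the polytope and even $k$ the row $\omega=(1^{k/2-1},\tfrac12,0^{k/2-1})$ may occur.
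- **(A2)** Each internal state with an integer value is entered by a tight move and left by a tight move. No tight move meets a state with value $\frac12$.

An admissible potential is clean, and its active states are those with integer values.

For the dominant, call every row *full* and *regular*. For the polytope, a row is full if it begins with $2$, and regular if it is full and differs from $(2,1,\dots,1,0)$. We define a graph $\Gamma(\pi)$, allowing loops and parallel edges.

- Each row $i$ with an entry $1$ gives a vertex $(i,1)$. If the row is full, it also gives a vertex $(i,2)$.
- If such a row is regular, a *red* edge joins $(i,1)$ and $(i,2)$.
- A *blue* edge joins $(i,p)$ and $(j,q)$ if $g_{ij}$ has maximizers $h<h'$ with
$$(\pi_{ih},\pi_{ih'})=(p,p-1),\qquad(\pi_{j,h+1},\pi_{j,h'+1})=(q,q-1).$$

A component is *balanced* if each of its cycles has an even number of red edges. Let $\kappa(\pi)$ be the number of balanced components, plus $1$ if $\pi$ has a regular row.

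**Theorem 3.4.** *Let $d\ge3$.*

(a) *If $\pi$ is admissible, then $F(\pi)$ has codimension $\kappa(\pi)$ in $Q$.*

(b) *The map $\pi\mapsto F(\pi)$ is a bijection from the admissible potentials with $\kappa(\pi)=1$ onto the nontrivial facets of $Q$ of height at most $2$.*

For the dominant, the condition in (b) says that each component has a cycle with an odd number of red edges. The main step is to show that facets of height at most $2$ have almost no inactive states.

**Lemma 3.2.** *Let an integral normal inequality $\tau^Tx\ge\tau_0$ with $\max_a|\tau_a|=2$ define a nontrivial facet. Then $\pi^0$ is admissible.*

*Proof.* The potentials $\pi^\pm$ take values in $\{0,1,2\}$. We write $g^\pm$ for their functions $g$, and $\pi$ for their common value at an active state. A row *drops at* $c<m$ if its entry $c$ exceeds its entry $c+1$. We need four facts.

- **(F0)** If $(i,j)$ is essential, some $h<m$ maximizes both $g_{ij}^+$ and $g_{ij}^-$ and has $[i,h]$ and $[j,h+1]$ active.
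- **(F1)** If row $i$ of $\pi^-$ drops at $c$, then $c$ maximizes $g^-_{ij}$ for some $j$. If $c\le m-2$, row $j$ of $\pi^-$ drops at $c+1$.
- **(F2)** If a row of $\pi^+$ drops at $c\ge2$, some row of $\pi^+$ drops at $c-1$.
- **(F3)** Let row $i$ of $\pi^-$ have exactly $c$ entries $2$, where $1\le c<m$. For the polytope, assume also $\pi^-_{id}=0$. Then some row $j$ of $\pi^-$ has exactly $c+1$ entries $2$ and satisfies $\pi^-_{j,h+1}\le\pi^-_{ih}$ for all $h$. We call $j$ a *successor* of $i$.

Fact (F0) follows from Lemma 2.1(a). For (F1), take the first move of a shortest path from $[i,c]$ to $[t,k]$. It is not a waiting move, and $g^-_{ij}(c+1)\le g^-_{ij}(c)$ gives the second claim. Fact (F2) follows in the same way from the last move of a shortest path to the state after the drop. For (F3), take $j$ from (F1). Then $\tau_{ij}=\pi^-_{j,c+1}-2\le0$, while $g^-_{ij}$ vanishes at $\infty$ or at $d$. Hence $\tau_{ij}=0$, and the claim follows.

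We also use *reversal*. Reversing all arcs and exchanging $s$ and $t$ maps $Q$ to itself. In normal form, the image facet has the potentials

$$\tilde\pi^\pm_{i\ell}=\mu_i-\pi^\mp_{i,k-\ell},$$

where $\mu_i=2$ for the dominant and $\mu_i=\tau_{si}$ for the polytope. In the latter case its coefficients are $\tilde\tau_{si}=\mu_i$ and $\tilde\tau_{ij}=\tau_{ji}+\mu_j-\mu_i$. The image again satisfies the hypothesis, and full rows stay full.

*Step 1: no inactive state has $\pi^+=2$.* Suppose $[i,\alpha+1]$ is such a state, with $\alpha$ minimal. Then $1\le\alpha\le m-2$, and row $i$ of $\pi^-$ has exactly $\alpha$ entries $2$.

Let $(z,i)$ be essential, and suppose $\pi^+_{zx}>\pi^+_{z\alpha}$ for all $1\le x<\alpha$. Then no $x<\alpha$ maximizes $g_{zi}^+$. The index $h$ from (F0) therefore satisfies $h\ge\alpha$. Comparing $h$ with $\alpha$ gives

$$\pi^+_{z\alpha}-\pi_{zh}\ \ge\ 2-\pi_{i,h+1}\ \ge\ 1.\tag{2}$$

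We claim that there are $h<m$ and a node $z_1$ such that

$$\pi^-_{i,h+1}=1,\qquad\pi^-_{z_1,h+1}=0,\qquad\text{row }z_1\text{ of }\pi^-\text{ has exactly }\alpha\text{ entries }2.\tag{3}$$

First let $\alpha\ge2$. Since $[i,m]$ is active, row $i$ of $\pi^+$ drops somewhere after $\alpha$. By repeated use of (F2), some row $z$ of $\pi^+$ drops at $\alpha-1$. Then $\tau_{zi}\ge g^+_{zi}(\alpha)\ge1$, so (2) applies. It forces $\pi^+_{z\alpha}=1$, $\pi_{zh}=0$, and $\pi_{i,h+1}=1$. Thus $\pi^+_{z,\alpha-1}=2$, and this state is active by the minimality of $\alpha$. A successor $z_1$ of $z$ satisfies (3).

Next let $\alpha=1$ and $Q=\operatorname{dmt}(\mathcal C)$. If $\tau_{sz}=0$, then row $z$ is zero and $\tau_{zi}\ge2$, contradicting (2). By Lemma 2.1(c), the inequality is therefore $2x(\delta^{\rm out}(s))\ge2$. It has no inactive state, so this case does not occur.

Finally let $\alpha=1$ and $Q=\mathcal C$. In this case all rows refer to $\pi^-$. Call $z$ *low* if $\pi_{z1}-\pi^-_{zd}\le1$. Repeated use of (F1) gives a row that drops at $d$, so low nodes exist. For each low $z$, (2) gives an index $h$ with $\pi_{z1}-\pi_{zh}=1$ and $\pi_{i,h+1}=1$. The first drop $c$ of row $z$ thus satisfies $c<h<d$.

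Choose a low $z$ with $c$ maximal, and let $z_1$ be given by (F1) at $c$. Row $z_1$ drops at $c+1<d$. It does not drop at $2,\dots,c$, because row $z$ is constant up to layer $c$ and $c$ maximizes $g^-_{zz_1}$. A low row has at most one drop before $d$, so the maximality of $c$ shows that $z_1$ is not low. Hence $\pi_{z_1,1}=2$ and $\pi^-_{z_1,d}=0$.

If $\pi^-_{z_1,2}=2$, this row has $c+1$ entries $2$. Taking successors as long as possible then leads to a low row whose first drop is later than $c$, a contradiction. So row $z_1$ has exactly one entry $2$ and vanishes at $c+2\le h+1$. This proves (3).

Now let $z_2$ be a successor of $z_1$. For the polytope it exists because (3) implies $h+1\le d$. Row $z_2$ of $\pi^-$ has exactly $\alpha+1$ entries $2$ and vanishes after layer $h+1$. By (F1), $\alpha+1$ maximizes $g^-_{z_2j}$ for some $j$. We have

$$g^-_{ij}(x)=g^-_{z_2j}(x)+\big(\pi^-_{z_2,x}-\pi^-_{ix}\big).\tag{4}$$

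The bracket equals $1$ at $x=\alpha+1$ and is at most $0$ elsewhere. So $\alpha+1$ is the only maximizer of $g^-_{ij}$ in $H$. In particular, $(i,j)$ is essential. By (F0), $[i,\alpha+1]$ is active, a contradiction.

*Step 2: the remaining inactive states.* By reversal, no inactive state in a full row has $\pi^-=0$. Every inactive state has $\pi^+=2$ or $\pi^-=0$. Hence all states of full rows are active, which settles the dominant.

For the polytope, write $\langle a,b\rangle$ for the full row with $a$ entries $2$ and $b$ positive entries, where $1\le a\le b\le d$. By (F3) and reversal, each row $\langle a,b\rangle$ with $a\ge2$ has a *predecessor*, that is, a row $\langle a',b-1\rangle$ with $a'\ge a-1$.

A row $i$ with an inactive state is $(1^\alpha)$ in $\pi^-$ and $(1^\beta)$ in $\pi^+$, where $1\le\alpha<\beta\le d$. We claim that

$$\text{no full row has }a=\alpha+1,\text{ and none has }b=\beta-1.\tag{5}$$

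Suppose row $z_2$ has $a=\alpha+1$, and choose $j$ by (F1). The bracket in (4) is now $2$ at $\alpha+1$ and at most $1$ elsewhere. This contradicts (F0) as before. The second claim follows by reversal.

Next we show that $\beta=\alpha+1$ and $2\alpha\le d$. This is clear if $\beta=2$, so let $\beta\ge3$. By (F2), some row $z$ of $\pi^+$ drops at $\beta-2$. Then $g^+_{zi}(x)<g^+_{zi}(\beta-1)$ for $x\le\beta-2$. Since $[i,\beta]$ is inactive, the index $h$ from (F0) is at least $\beta$. Comparing $h$ with $\beta-1$ gives $\pi^+_{z,\beta-1}-\pi_{zh}\ge1$. So row $z$ is full, with $a=\beta-2$ and $b<d$. It has a successor $z'$ with $a=\beta-1$.

Follow predecessors from $z'$ until $a=1$. Along the way, $a$ takes all values $1,\dots,\beta-1$, so (5) gives $\beta=\alpha+1$. By (5) again, $z'$ has no successor, so its row is $\langle\alpha,d\rangle$. The sequence has at least $\alpha-1$ steps, and $b$ takes the values $d,d-1,\dots,d-\alpha+1$. Since $b=\alpha$ is excluded, $\alpha\le d-\alpha$.

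Reversal replaces $\alpha$ by $d+1-\beta=d-\alpha$. Hence also $2(d-\alpha)\le d$, and so $d=2\alpha$. The only inactive state of row $i$ lies in layer $\alpha+1=k/2$, and row $i$ of $\pi^0$ is $\omega$. This proves (A1), and (A2) follows because $\pi^0$ is clean. $\square$

*Proof of Theorem 3.4.* (a) Let $\rho$ be a companion. By (C1), it is constant on equal entries of a row. We claim that it is $0$ on all entries $0$, and has a common value $\theta$ on all entries $2$ of regular rows.

For the dominant, a tight path from $[s,0]$ to a state of value $0$ uses only moves with $\sigma_e=0$. So does a tight path from a state of value $2$ to $[t,k]$. By (C1)–(C3), $\rho$ is constant along these paths. This proves the claim with $\theta=\rho_t$.

For the polytope, the claim about zeros follows from (C1) and (C3). For full rows $\langle a_i,b_i\rangle$ and $\langle a_j,b_j\rangle$, write $i\to j$ if

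$$b_i<d,\qquad2\le a_j\le a_i+1,\qquad b_j\le b_i+1.$$

Then $g_{ij}\le0$ with equality at $1$ and $d$, so (C2) gives $\rho_{i1}=\rho_{j2}=\rho_{j1}$.

If $b_i<d$, a tight move leaving $[i,a_i]$ is a copy of some arc $(i,j)$, and

$$0\ge\pi_{j,a_i+1}-2=\sigma_{ij}\ge g_{ij}(d)=0.$$

Thus $i\to j$ and $a_j=a_i+1$. Similarly, if $a_j\ge2$, a tight move entering $[j,b_j+1]$ is a copy of some $(i,j)$, and

$$0\ge-\pi_{i,b_j}=\sigma_{ij}\ge2-\pi_{i1}\ge0.$$

Thus $i\to j$ and $b_i<b_j$.

So each regular row lies on a $\to$-path of positive length from a row with $a=1$ to a row with $b=d$. The second row of this path has $a=2$, and the next to last has $b=d-1$. Moreover, $i\to j$ whenever $b_i=d-1$ and $a_j=2$. Hence all these paths are connected to each other, which proves the claim.

For a vertex $(i,p)$, let $y_{ip}$ be the value of $\rho$ on the entries $p$ of row $i$ minus its value on the entries $p-1$. For the dominant, use $\theta$ and $0$ if the entries $2$ or $0$ are absent. Then $\rho$ is determined by $y$ and, if there is a regular row, by $\theta$. A red edge expresses $y_{i1}+y_{i2}=\theta$.

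It remains to impose (C2). For maximizers $h<h'$ of $g_{ij}$, the number

$$\pi_{ih}-\pi_{ih'}=\pi_{j,h+1}-\pi_{j,h'+1}$$

is $0$, $1$, or $2$. If it is $0$, the equation holds already. If it is $2$, both rows are regular and the equation reads $\theta=\theta$. If it is $1$, the equation says that $y$ agrees at the ends of a blue edge.

Suppose there is a regular row. Then $\theta$ is free, and $y-\theta/2$ must be preserved along blue edges and change sign along red edges. This leaves one parameter for each balanced component and none for the others. If there is no regular row, there are no red edges and no $\theta$, and each component gives one parameter. Proposition 2.1 now yields (a).

(b) Let $\pi$ be admissible with $\kappa(\pi)=1$. Then $F(\pi)$ is a nontrivial facet. By (A2), $\sigma$ is integral, and Lemma 2.1(c) gives $\max_a|\sigma_a|=2$. So the height is at most $2$, and the facet determines $\sigma$. In turn, $\sigma$ determines the active states and the values of $\pi$ on them. All other values are $\frac12$. Hence the map is injective.

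Conversely, scale the inequality of a nontrivial facet of height at most $2$ so that $\max_a|\tau_a|=2$. By Lemma 3.2, $\pi^0$ is admissible, and $\kappa(\pi^0)=1$ by (a). $\square$

The row $\omega$ cannot be dispensed with. For the polytope with $k=6$, take the three rows

$$(2,1,1,0,0),\qquad(2,2,1,1,0),\qquad(1,1,\tfrac12,0,0).$$

This potential is admissible. Since $g_{12}\equiv0$ and $g_{21}\equiv-1$, there is a blue path through $(1,2),(2,2),(1,1),(2,1)$. The red edge of row $1$ closes a cycle on it. Further, $g_{23}=(-1,-\tfrac32,-1,-1)$ joins $(2,2)$ to $(3,1)$. So the only component is unbalanced, and the potential defines a facet.

## 4 Concluding remarks

For $d=2$ the polyhedra are much simpler, in line with [3, 4]. For the dominant with $k=3$, we have $\sigma_{ij}=\max\{\pi_{j2}-\pi_{i1},0\}$. For the polytope with $k=4$ and rows $(a_i+b_i,b_i,0)$, we have $\sigma_{ij}=\max\{b_j-a_i,0\}-b_i$. Replace each value of $\pi$ in the first case, and each $a_i,b_i$ in the second, by the indicator that it exceeds a threshold $\vartheta$. Integrating the resulting inequalities over $\vartheta>0$ returns the original one. Hence there are at most $4^n$ nontrivial facets, all of height at most $2$. Theorems 3.1 and 3.2 thus start at the smallest possible hop bounds.

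For heights $r\ge3$, we have the criterion of Proposition 2.1 and, for fixed $k$ and $r$, an explicit description of almost all facets. We do not have a combinatorial description of the exceptions. Theorem 3.3 shows that a description covering all heights must account for the vertices of arbitrary rational polytopes. It would be interesting to know whether height $3$ still admits a criterion like that of Theorem 3.4.
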